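\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\cen}{Cen}
\DeclareMathOperator{\Conv}{Conv}
\newcommand{\B}{\mathcal B}
\newcommand{\V}{\mathcal V}
\newcommand{\R}{\mathbb R}

\title{A Short Proof of the Sufficient Conditions for\\ Resilient Multi-Dimensional Consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Yan, Li, Mo and Wen on resilient consensus of vector states. In that theorem, each of $n$ benign agents averages its state, with weights at least $\alpha$, with the center of the bounding box of some points in the convex hull of the benign states. The residual errors are summable, and the agents satisfy a connectivity condition on level sets. We sort the benign values in one coordinate and measure the largest difference between two values that are $r$ ranks apart. These differences obey a linear one-step inequality, from which the theorem follows. Up to the residuals, the disagreement contracts by the factor $1-(\alpha/2)^{n-1}$ in $n-1$ steps. This improves the original bound and is attained. Convergence is exponential when the residuals vanish or decay exponentially, and summability alone is shown to be insufficient for this. We also analyze the Helly-type algorithm of the same authors on robust graphs. Two of the guarantees stated for it fail, and we prove corrected versions.
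\end{abstract}

\section{Introduction}

Consensus protocols allow a network of agents to settle on a common value through local exchanges, and they underlie many methods in formation control and sensor fusion. Their standard versions trust every message, so a single agent that ignores the rule can decide the outcome. Resilient protocols are designed to remove this weakness.

For scalar states, the usual remedy is to discard extreme values before averaging. Dolev et al.\ \cite{dolev} analyze this idea on complete graphs, and LeBlanc et al.\ \cite{leblanc} and Vaidya et al.\ \cite{vtl} extend it to general digraphs. For vector states, Mendes and Herlihy \cite{mh} and Vaidya and Garg \cite{vg} use points that are guaranteed to lie in the convex hull of the benign inputs. Yan, Li, Mo and Wen \cite{ylmw} study a general update rule with residual errors. Their main result, \cite[Theorem~1]{ylmw}, gives four conditions under which this rule achieves resilient consensus, together with a contraction estimate.

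The proof in \cite{ylmw} adapts the shrinking-set argument of \cite{leblanc}. It fixes a starting time, introduces two thresholds that move at every later step, and follows the agents beyond the thresholds until one of the two groups is empty. The residuals have to be carried through the thresholds. Another line of work writes the dynamics as a product of stochastic matrices and studies products of the associated graphs \cite{vaidya,cfn14}. It does not apply directly here, since the hypotheses of \cite{ylmw} concern only level sets of the current values.

This paper replaces the tracking of sets by an inequality between two consecutive times. The contributions are as follows.

1) We prove \cite[Theorem~1]{ylmw} under its original hypotheses, using only sorting, counting and nested intervals. The resulting contraction estimate is stronger than the original one and is attained. The word ``exponentially'' in the original statement needs a qualification: summable residuals may decay slowly, and the disagreement may then decay slowly too. We prove an explicit error bound for all summable residuals, which decays exponentially whenever the residuals do.

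2) We deduce the convergence of Algorithm~1 of \cite{ylmw} on robust graphs. Two claims in \cite[Theorem~2]{ylmw} are false as stated. The limit can leave the convex hull of the benign initial states in dimension at least three, and the condition for the $F$-total model fails if a faulty agent sends different values to different neighbors. We give counterexamples and prove corrected statements.

Sections~\ref{sec:pre} and~\ref{sec:form} introduce the notation and the problem. Section~\ref{sec:main} states the main theorem and compares its proof with earlier ones. Section~\ref{sec:alg} treats the algorithm, Section~\ref{sec:ex} collects the examples, and Section~\ref{sec:con} concludes. The complete proof of the main theorem is Appendix~\ref{app:A}.

\section{Preliminaries}\label{sec:pre}

The first two subsections are needed only for the algorithm of Section~\ref{sec:alg}.

\subsection{Graph theory}

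Agents are the vertices of a finite digraph with vertex set $\V$, and each agent receives messages from its in-neighbors. Given two disjoint nonempty sets $\V_1,\V_2\subset\V$, call a member of either set \emph{$r$-exposed} if it has at least $r$ in-neighbors outside its own set. The following notions are due to \cite{leblanc}.

\begin{definition}
The digraph is \emph{$r$-robust} if every such pair of sets contains an $r$-exposed agent. It is \emph{$(r,s)$-robust} if, for every such pair, all members of $\V_1$ are $r$-exposed, or all members of $\V_2$ are, or at least $s$ members of $\V_1\cup\V_2$ are.
\end{definition}

\subsection{Attack model}

The agents in $\B\subset\V$ are benign and follow the protocol. The others are faulty and may send arbitrary vectors, possibly different ones to different neighbors. In the \emph{$F$-total} model there are at most $F$ faulty agents. In the \emph{$F$-local} model every agent has at most $F$ faulty in-neighbors.

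\subsection{Notations}

We write $x_\ell$ for the $\ell$-th entry of $x\in\R^d$, $\|x\|$ for its Euclidean norm, and $\mathbb B_R$ for the closed ball of radius $R$ about the origin. For a finite nonempty set $\mathcal X\subset\R^d$, let $m_\ell(\mathcal X)$ and $M_\ell(\mathcal X)$ be the least and greatest $\ell$-th entries of its points. Its bounding box is $\prod_\ell[m_\ell(\mathcal X),M_\ell(\mathcal X)]$, the center of that box is $\cen(\mathcal X)$, and its convex hull is $\Conv(\mathcal X)$.

\section{Problem Formulation}\label{sec:form}

Each benign agent $i$ has a state $x^i(k)\in\R^d$ that evolves by
\begin{equation}\label{eq:update}
x^i(k+1)=\alpha^i(k)\,x^i(k)+\bigl(1-\alpha^i(k)\bigr)\,\tilde x^i(k)+\varepsilon^i(k),\qquad k\ge0.
\end{equation}
Here $\tilde x^i(k)$ is the \emph{auxiliary point} and $\varepsilon^i(k)$ is the \emph{residual}. Let $\Omega(k)$ be the set of benign states at time $k$, and put
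\[
\Xi(k)=\Conv(\Omega(k)),\qquad \Delta_\ell(k)=M_\ell(\Omega(k))-m_\ell(\Omega(k)).
\]
The size of the residuals is measured by
\[
\delta(k)=\max_{i\in\B}\|\varepsilon^i(k)\|,\qquad T(k)=\sum_{\tau\ge k}\delta(\tau).
\]

\begin{definition}[\cite{ylmw}]\label{def:rc}
\emph{Resilient consensus} consists of two properties.
\begin{enumerate}
\item \emph{Agreement:} all benign states converge to the same point $\bar x\in\R^d$.
\item \emph{Validity:} for some $R<\infty$, all benign states lie in $\Xi(0)+\mathbb B_R$ at all times.
\end{enumerate}
\end{definition}

\section{Sufficient Conditions for Resilient Consensus}\label{sec:main}

The connectivity hypothesis is expressed through the level sets
\[
\B^M_\ell(k,\epsilon)=\{i\in\B: x^i_\ell(k)>\epsilon\},\qquad
\B^m_\ell(k,\epsilon)=\{i\in\B: x^i_\ell(k)<\epsilon\}.
\]
Conditions C1--C4 below are those of \cite[Theorem~1]{ylmw}.

\begin{theorem}\label{thm:main}
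Let the benign agents follow \eqref{eq:update}. Suppose that there is $\alpha\in(0,1)$ such that the following hold for all $i\in\B$, $k\ge0$ and $\ell\in\{1,\dots,d\}$.
\begin{enumerate}
\item[\rm C1:] $\alpha\le\alpha^i(k)\le1-\alpha$.
\item[\rm C2:] $\sum_{\tau\ge0}\|\varepsilon^i(\tau)\|<\infty$.
\item[\rm C3:] $\tilde x^i(k)=\cen(\Lambda^i(k))$ for a finite nonempty set $\Lambda^i(k)\subset\Xi(k)$.
\item[\rm C4:] Whenever $\B^M_\ell(k,\epsilon_1)$ and $\B^m_\ell(k,\epsilon_2)$ are disjoint and nonempty, either
\begin{enumerate}
\item[\rm a)] some $j\in\B^M_\ell(k,\epsilon_1)$ has $m_\ell(\Lambda^j(k))\le\epsilon_1$, or
\item[\rm b)] some $j\in\B^m_\ell(k,\epsilon_2)$ has $M_\ell(\Lambda^j(k))\ge\epsilon_2$.
\end{enumerate}
\end{enumerate}
Put $n=|\B|$, $a=\alpha/2$ and $\rho=1-a^{n-1}$. Then the following hold for all $i\in\B$, $k$ and $\ell$, whatever the faulty agents do.

{\rm(1)} The benign agents achieve resilient consensus, and their limit $\bar x$ satisfies
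\begin{equation}\label{eq:error}
|x^i_\ell(k)-\bar x_\ell|\le\rho^{\lfloor k/n\rfloor}\Delta_\ell(0)
+2\sum_{\tau=0}^{k-1}\rho^{\lfloor(k-1-\tau)/n\rfloor}\delta(\tau)+T(k),
\end{equation}
where $\rho^0=1$. In particular, convergence is exponential if $\delta(k)$ is zero or decays exponentially.

{\rm(2)} We have
\begin{equation}\label{eq:sharp}
\Delta_\ell(k+n-1)\le\rho\,\Delta_\ell(k)+2\sum_{\tau=k}^{k+n-2}\delta(\tau),
\end{equation}
and consequently
\begin{equation}\label{eq:orig}
\Delta_\ell(k+n)\le\Bigl(1-\frac{(\alpha/2)^n}{2}\Bigr)\Delta_\ell(k)+2\sum_{\tau=k}^{k+n-1}\delta(\tau).
\end{equation}
\end{theorem}

Inequality \eqref{eq:orig} is the estimate stated in \cite{ylmw}. Example~\ref{ex:sharp} shows that \eqref{eq:sharp} can hold with equality, and that no contraction need occur in fewer than $n-1$ steps.

\begin{remark}[The rate]
The statement in \cite{ylmw} says that consensus is reached ``exponentially'' under C1--C4. Read as $\Delta_\ell(k)=O(\theta^k)$ for some $\theta<1$, this is false, by Example~\ref{ex:slow}. What the proof in \cite{ylmw} derives is that the initial disagreement and each past residual are forgotten at an exponential rate. This is the content of \eqref{eq:error}.
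\end{remark}

\begin{remark}[The radius]\label{rem:radius}
Our proof gives validity with $R=\sqrt d\,(\max_\ell\Delta_\ell(0)+T(0))$. If every auxiliary point $\tilde x^i(k)$ lies in $\Xi(k)$, then \eqref{eq:update} gives $\Xi(k+1)\subset\Xi(k)+\mathbb B_{\delta(k)}$, so $R=T(0)$ suffices. This is always so for $d\le2$, because a nonempty compact convex set in the plane contains the center of its bounding box \cite[Lemma~5]{cfn16}. The proof in \cite{ylmw} asserts that inclusion for all $d$. It fails for $d\ge3$, where the radius must depend on the initial states (Example~\ref{ex:hull}).
\end{remark}

The proof needs C4 with $\epsilon_1<\epsilon_2$ at only one step. That use can be avoided at the cost of a factor of two, which will be useful in Section~\ref{sec:alg}.

\begin{corollary}\label{cor:weak}
If {\rm C4} is assumed only for $\epsilon_2\le\epsilon_1$, then Theorem~\ref{thm:main}, including \eqref{eq:orig}, holds with $\rho=1-a^{n-1}/2$.
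\end{corollary}

\subsection{The key inequality}

Fix $\ell$, and let $v_1(k)\le\dots\le v_n(k)$ be the $\ell$-th entries of the benign states in increasing order. Define the \emph{rank gaps}
\begin{equation}\label{eq:G}
G_r(k)=\max_{1\le p\le n-r}\bigl(v_{p+r}(k)-v_p(k)\bigr),\qquad 0\le r\le n-1.
\end{equation}
Thus $G_0=0$ and $G_{n-1}=\Delta_\ell$. Theorem~\ref{thm:main} rests on the following lemma.

\begin{lemma}\label{lem:key}
Under {\rm C1}, {\rm C3} and {\rm C4}, for $1\le r\le n-1$ and $k\ge0$,
\begin{equation}\label{eq:key}
G_r(k+1)\le a\,G_{r-1}(k)+(1-a)\,\Delta_\ell(k)+2\delta(k).
\end{equation}
\end{lemma}

The reason is that C4, applied to two ranks, pulls at least one of them toward the next rank inward. Applying \eqref{eq:key} $n-1$ times leads from $G_0$ to $G_{n-1}$ and gives \eqref{eq:sharp}.

\subsection{Comparisons with existing works}

The shrinking-set proof of \cite{leblanc}, formalized in \cite{coq}, is the simplest earlier argument we know for results of this kind. It and its adaptation in \cite{ylmw} need a sequence of thresholds, the disjointness of two evolving sets, a count of the agents that leave them, and a final distinction according to which set empties. Lemma~\ref{lem:key} needs none of these, since it concerns one time step and calls on C4 once for each pair of ranks. The residual enters as one additive term. The convolution lemma quoted in \cite{ylmw} is also unnecessary, and the nested intervals that replace it give the existence of the limit $\bar x$ as well.

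Several ingredients are known. The bound \eqref{eq:LU} for a single agent is standard; see \cite[Lemmas~3 and~4]{vtl}. Sorted states are used by Hendrickx and Tsitsiklis \cite{ht} for cut-balanced systems. The closest precedent for \eqref{eq:key} is due to Angeli and Bliman \cite[Theorem~2]{ab}. They obtain a recursion of the same form, without residuals, for the diameters of fixed nested sets of agents around a fixed root. Condition C4 provides no such root or sets. Our contribution is the observation that the rank gaps satisfy the recursion nevertheless, and we have not found this in the literature. The horizon $n-1$ matches that of \cite[Lemma~6]{cfn14} for products of rooted graphs.

\section{A Resilient Consensus Algorithm}\label{sec:alg}

Assume that every benign agent has at least $(d+1)F+1$ in-neighbors. For a multiset $\mathcal A$ of $(d+1)F+1$ points in $\R^d$, let $\Psi(\mathcal A)$ be the intersection of the convex hulls of all its sub-multisets of size $dF+1$. In Algorithm~1 of \cite{ylmw}, a benign agent $i$ acts as follows at time $k$.
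\begin{enumerate}
\item For each $p\in\{1,\dots,d\}$, it sorts the received vectors by their $p$-th entries. It lets $\mathcal Y^i(p)$ be the first $(d+1)F+1$ of them and $\mathcal Z^i(p)$ the last $(d+1)F+1$.
\item It picks any $y^i(p)\in\Psi(\mathcal Y^i(p))$ and $z^i(p)\in\Psi(\mathcal Z^i(p))$. These $2d$ points form $\Lambda^i(k)$.
\item It sets $x^i(k+1)=\frac12\bigl(x^i(k)+\cen(\Lambda^i(k))\bigr)$.
\end{enumerate}
The \emph{mean variant} uses the arithmetic mean of the $2d$ points in place of $\cen(\Lambda^i(k))$. This modification is borrowed from the ExtremePoint algorithm of Charron-Bost, F\"ugger and Nowak \cite{cfn16}.

\begin{theorem}\label{thm:alg}
Under the in-degree assumption above, suppose that one of the following holds:
\begin{enumerate}
\item[\rm1)] the attack is $F$-local and the digraph is $((d+1)F+1)$-robust;
\item[\rm2)] the attack is $F$-total, the digraph is $(dF+1,F+1)$-robust, and at each time every faulty agent sends the same vector to all its out-neighbors.
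\end{enumerate}
Then, under Algorithm~1, the benign states converge exponentially to a common point, and
\begin{equation}\label{eq:algrate}
\Delta_\ell(k+n)\le\Bigl(1-\frac1{2\cdot4^n}\Bigr)\Delta_\ell(k)\qquad\text{for all $k$ and $\ell$}.
\end{equation}
They stay in the bounding box of $\Omega(0)$, and they stay in $\Xi(0)$ if $d\le2$. Under the mean variant, the same holds with $4^n$ replaced by $(4d)^n$, and the states stay in $\Xi(0)$ for every $d$.
\end{theorem}

The proof is in Appendix~\ref{app:C}. Theorem~2 of \cite{ylmw} claims that Algorithm~1 stays in $\Xi(0)$ for every $d$, and it omits the last requirement in 2). Examples~\ref{ex:hull} and~\ref{ex:byz} show that both corrections are needed. We do not treat the switching algorithm of \cite{ylmw}.

\section{Examples}\label{sec:ex}

\begin{example}[Sharpness]\label{ex:sharp}
Take $d=1$, $n\ge2$, $\alpha\le1/2$, $\alpha^i(k)=1-\alpha$ and zero residuals. Let $\Lambda^1(k)=\{x^1(k)\}$ and $\Lambda^i(k)=\{x^{i-1}(k),x^n(k)\}$ for $i\ge2$. Of two disjoint nonempty level sets, one misses agent~$1$. Its member $j$ of least index has $j-1$ outside the set, so C4 holds.

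Start with $x^1(0)=0$ and all other states equal to $1$. Agent~$1$ never moves. By induction on $k\le n-1$, we have $x^{k+1}(k)=1-a^k$ and $x^i(k)=1$ for $i>k+1$. Hence $\Delta_1(n-2)=1$, and \eqref{eq:sharp} is an equality at $k=0$.
\end{example}

\begin{example}[Slow residuals]\label{ex:slow}
Take $d=1$, $n=2$, $\alpha^i(k)=1/2$, $\Lambda^i(k)=\Omega(k)$ and zero initial states. Let $\varepsilon^1(k)=-\varepsilon^2(k)=(k+1)^{-2}$. Conditions C1--C4 hold. Since $x^2=-x^1$, we get $x^1(k+1)=x^1(k)/2+(k+1)^{-2}$. Thus $\Delta_1(k)\ge2k^{-2}$ for $k\ge1$.
\end{example}

\begin{example}[Leaving the convex hull]\label{ex:hull}
Let $d\ge3$ and $c=(e_1+e_2+e_3)/2$, where the $e_p$ are the standard basis vectors. As noted in \cite{cfn16}, $c$ is the center of the bounding box of $e_1,e_2,e_3$ but lies outside their convex hull.

Run Algorithm~1 on the complete graph with three groups of $(d+1)F+2$ benign agents, where group $p$ starts at $e_p$. Both robustness conditions hold, because each member of the smaller of two disjoint sets has at least half of all agents as in-neighbors outside it.

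Suppose that at time $k$ group $p$ is at $P_p=c+2^{-k}(e_p-c)$ for $p=1,2,3$. Then $\mathcal Z^i(p)$ consists of copies of $P_p$. So $\Lambda^i(k)$ contains $P_1,P_2,P_3$, and it lies in their convex hull by C3, which is verified in Appendix~\ref{app:C}. Therefore $\cen(\Lambda^i(k))=c$, and the formula persists at time $k+1$. All states converge to $c\notin\Xi(0)$. Scaling the initial states makes the distance from the limit to $\Xi(0)$ arbitrarily large.
\end{example}

\begin{example}[Different values to different neighbors]\label{ex:byz}
Let $d=F=1$. Join the benign agents $1,2,3,4$ in a cycle, and join one faulty agent to all four, with all edges bidirectional. Every in-degree is at least three. Of two disjoint nonempty sets, one has at most two members, and each of these is $2$-exposed. So the graph is $(2,2)$-robust.

Here Algorithm~1 moves an agent halfway to the median of its three received values. Start agents $1,2$ at $0$ and agents $3,4$ at $1$, and let the faulty agent send each agent that agent's own value. Every median equals the receiver's state, so no agent ever moves. This is the usual splitting attack; compare the necessity proof in \cite{vtl}.
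\end{example}

\section{Conclusion}\label{sec:con}

Under the conditions of \cite{ylmw}, the rank gaps of the benign states satisfy a linear one-step inequality. It yields resilient consensus, the optimal contraction factor over $n-1$ steps, and exponential convergence for exponentially decaying residuals. The same argument covers the Helly-type algorithm in the corrected form of Theorem~\ref{thm:alg}.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:A}

Fix $\ell$ and write $\Delta=\Delta_\ell$. When $k$ is fixed, write $v_p=v_p(k)$ and $v_p'=v_p(k+1)$. Rank the benign agents by their $\ell$-th entries at time $k$, breaking ties arbitrarily.

\medskip\noindent\textbf{Part I: One update and validity}\medskip

Call $x^i_\ell(k)$, $m_\ell(\Lambda^i(k))$ and $M_\ell(\Lambda^i(k))$ the \emph{inputs} of agent $i$. By C3 they lie in $[v_1,v_n]$. By C1 and C3, $x^i_\ell(k+1)$ is a convex combination of them with each weight at least $a$, plus an error of size at most $\delta(k)$. Splitting off weight $a$ from any one input $u$ gives
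\begin{equation}\label{eq:LU}
L(u)\le x^i_\ell(k+1)\le U(u),
\end{equation}
where
\[
L(u)=au+(1-a)v_1-\delta(k),\qquad U(u)=au+(1-a)v_n+\delta(k).
\]
Both functions are increasing. Taking $u$ to be each agent's own value, we see that the agents of rank at most $p$ end at or below $U(v_p)$, and those of rank at least $p$ end at or above $L(v_p)$. Hence
\begin{equation}\label{eq:rank}
L(v_p)\le v_p'\le U(v_p),\qquad 1\le p\le n.
\end{equation}
In particular $v_1'\ge v_1-\delta(k)$ and $v_n'\le v_n+\delta(k)$. So $\Delta(k+1)\le\Delta(k)+2\delta(k)$, and the intervals
\[
I(k)=[\,v_1(k)-T(k),\ v_n(k)+T(k)\,]
\]
satisfy $I(k+1)\subset I(k)$. They are bounded by C2. Since $x^i_\ell(k)\in I(0)$, we have $|x^i_\ell(k)-x^i_\ell(0)|\le\Delta(0)+T(0)$. As $\ell$ is arbitrary, this proves validity.

\medskip\noindent\textbf{Part II: Contraction}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Let $1\le p<q\le n$ with $q=p+r$. We claim that
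\begin{equation}\label{eq:alt}
v_q'\le U(v_{q-1})\qquad\text{or}\qquad v_p'\ge L(v_{p+1}).
\end{equation}
If $v_{q-1}=v_q$ or $v_{p+1}=v_p$, this is \eqref{eq:rank}. Otherwise $\B^M_\ell(k,v_{q-1})$ consists of the ranks $q,\dots,n$, and $\B^m_\ell(k,v_{p+1})$ of the ranks $1,\dots,p$, so C4 applies.

In case a), an agent of rank at least $q$ has an input at most $v_{q-1}$. So do the $q-1$ agents of lowest rank. By \eqref{eq:LU}, these $q$ agents end at or below $U(v_{q-1})$, which is the first alternative. In case b), an agent of rank at most $p$ and the $n-p$ agents of highest rank all end at or above $L(v_{p+1})$, which is the second.

By \eqref{eq:rank} and \eqref{eq:alt}, $v_q'-v_p'$ is at most $U(v_{q-1})-L(v_p)$ or at most $U(v_q)-L(v_{p+1})$. Now
\[
U(s)-L(t)=a(s-t)+(1-a)\Delta(k)+2\delta(k),
\]
and both $v_{q-1}-v_p$ and $v_q-v_{p+1}$ are at most $G_{r-1}(k)$. Maximizing over $p$ gives \eqref{eq:key}.
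\end{proof}

Put $D_r=\Delta(k)+2\sum_{\tau=k}^{k+r-1}\delta(\tau)$, so that $\Delta(k+r)\le D_r$ by Part~I. Then
\begin{equation}\label{eq:ind}
G_r(k+r)\le D_r-a^r\Delta(k),\qquad 0\le r\le n-1.
\end{equation}
Indeed, both sides vanish for $r=0$, and Lemma~\ref{lem:key} gives the induction step:
\[
G_{r+1}(k+r+1)\le a\bigl(D_r-a^r\Delta(k)\bigr)+(1-a)D_r+2\delta(k+r)=D_{r+1}-a^{r+1}\Delta(k).
\]
The case $r=n-1$ is \eqref{eq:sharp}. One more step of Part~I gives
\begin{equation}\label{eq:nstep}
\Delta(k+n)\le\rho\,\Delta(k)+2\sum_{\tau=k}^{k+n-1}\delta(\tau),
\end{equation}
and \eqref{eq:orig} follows because $\rho\le1-a^n/2$.

\medskip\noindent\textbf{Part III: Agreement and the rate}\medskip

The length $\Delta(k)+2T(k)$ of $I(k)$ decreases to a limit $\lambda\ge0$. Since $T(k)\to0$, we have $\Delta(k)\to\lambda$, and \eqref{eq:nstep} gives $\lambda\le\rho\lambda$. Thus $\lambda=0$, and the nested intervals shrink to a point $\bar x_\ell$. As $\bar x_\ell\in I(k)$,
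\[
|x^i_\ell(k)-\bar x_\ell|\le\Delta(k)+T(k)\longrightarrow0.
\]
This proves agreement. To obtain \eqref{eq:error}, let $s$ be the remainder of $k$ modulo $n$. Start from $\Delta(s)\le\Delta(0)+2\sum_{\tau<s}\delta(\tau)$ and apply \eqref{eq:nstep} at the times $s,s+n,\dots,k-n$. Finally, if $\delta(k)=O(\sigma^k)$ with $0<\sigma<1$, the right side of \eqref{eq:error} is $O((k+1)\theta^k)$ with $\theta=\max\{\sigma,\rho^{1/n}\}<1$. \qed

\section{Proof of Corollary~\ref{cor:weak}}

The case $n=1$ makes no use of C4, so let $n\ge2$. For $r\ge2$, the proof of Lemma~\ref{lem:key} uses C4 with $\epsilon_2=v_{p+1}\le v_{q-1}=\epsilon_1$ and is unchanged. For $r=1$, take both thresholds equal to $c=(v_p+v_{p+1})/2$. The same argument, including the case of a tie, gives $v_{p+1}'\le U(c)$ or $v_p'\ge L(c)$. Together with \eqref{eq:rank}, this yields
\[
v_{p+1}'-v_p'\le\tfrac a2(v_{p+1}-v_p)+(1-a)\Delta(k)+2\delta(k)\le D_1-\tfrac a2\Delta(k).
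\]
Starting the induction for \eqref{eq:ind} at $r=1$ gives $G_r(k+r)\le D_r-a^r\Delta(k)/2$. This is \eqref{eq:sharp} with $\rho=1-a^{n-1}/2$ when $r=n-1$. We still have $\rho\le1-a^n/2$, and the rest of the proof is unchanged. \qed

\section{Proof of Theorem~\ref{thm:alg}}\label{app:C}

Helly's theorem \cite{dgk} states that a finite family of convex sets in $\R^d$ has a common point if every subfamily of at most $d+1$ sets has one. Any $d+1$ of the hulls defining $\Psi(\mathcal A)$ omit at most $(d+1)F$ members of $\mathcal A$ altogether, so they share a member. Hence $\Psi(\mathcal A)\ne\varnothing$, and the algorithm is well defined. Conditions C1 and C2 hold with $\alpha=1/2$ and zero residuals.

By definition, a convex set that contains $dF+1$ members of $\mathcal A$ contains $\Psi(\mathcal A)$. We use this twice. First, each of $\mathcal Y^i(p)$ and $\mathcal Z^i(p)$ contains at least $dF+1$ benign states. So $\Lambda^i(k)\subset\Xi(k)$, which is C3. Second, suppose that agent $j$ receives $dF+1$ vectors with $\ell$-th entry at most $\epsilon$. Then $\mathcal Y^j(\ell)$ contains $dF+1$ such vectors, and therefore $m_\ell(\Lambda^j(k))\le\epsilon$. Symmetrically, $dF+1$ received vectors with $\ell$-th entry at least $\epsilon$ give $M_\ell(\Lambda^j(k))\ge\epsilon$.

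Now let $\B^M_\ell(k,\epsilon_1)$ and $\B^m_\ell(k,\epsilon_2)$ be disjoint and nonempty. Under 1), some member of one of these sets has $(d+1)F+1$ in-neighbors outside its set. At least $dF+1$ of them are benign, so the second observation gives C4.

Under 2), assume also that $\epsilon_2\le\epsilon_1$. Let $\V_1$ be the set of all agents, faulty or not, whose transmitted vector has $\ell$-th entry above $\epsilon_1$. Let $\V_2$ be the set of those for which it is below $\epsilon_2$. These sets are disjoint, and each contains a benign agent. There are at most $F$ faulty agents, so each alternative in the definition of $(dF+1,F+1)$-robustness provides a benign $(dF+1)$-exposed agent. The second observation gives C4 for $\epsilon_2\le\epsilon_1$.

In both cases Corollary~\ref{cor:weak} applies with $a=1/4$, and gives exponential convergence and \eqref{eq:algrate}. The inclusion $I(k)\subset I(0)$ keeps the states in the bounding box of $\Omega(0)$. For $d\le2$, Remark~\ref{rem:radius} keeps them in $\Xi(0)$.

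For the mean variant, the $\ell$-th entry of the new state is a convex combination of $x^i_\ell(k)$ and the $\ell$-th entries of the $2d$ points, each with weight at least $1/(4d)$. The three inputs are among these numbers, so \eqref{eq:LU} holds with $a=1/(4d)$. The update rule enters Appendix~\ref{app:A} and the proof of Corollary~\ref{cor:weak} only through \eqref{eq:LU}, so their conclusions hold with this $a$. The mean lies in $\Xi(k)$, and hence $\Xi(k+1)\subset\Xi(k)$ for every $d$. \qed

\end{document}
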